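\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Matching Pursuit Is Suboptimal on Three Subspaces,\\ and Its Exponent on $K$ Subspaces Is $0.182\ldots+K^{-1+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the variation space of a general dictionary, the worst-case convergence exponent of matching pursuit is $\alpha\approx0.182$, by results of Sil'nichenko and of Klusowski and Siegel. We ask how far this can be improved when the dictionary consists of the unit vectors of $K$ closed subspaces. For $K=2$ the rate is known to be $n^{-1/2}$, and visiting the subspaces in cyclic order gives $n^{-1/2}$ for every $K$. We construct three subspaces on which the greedy order is slower than this by a power of $n$. We then determine, up to logarithmic factors, how the exponent depends upon $K$: it exceeds $\alpha$ by at least $cK^{-1}\log K$ and by at most $CK^{-1}\log^5K$. These results address a problem of Borodin and Kopeck\'a on remotest projections.
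\end{abstract}

\section{Introduction}

Matching pursuit \cite{MZ} approximates a signal by repeatedly removing from the residual its best one-term approximation from a dictionary. Often the dictionary is a union of finitely many subspaces. The algorithm then appears as the method of remotest projections \cite{BK}, as the greedy Schwarz method \cite{GO}, and as componentwise boosting of an additive model \cite{BY}. Our aim is to find out how much this structure improves the worst-case rate of convergence.

Let $H$ be a real Hilbert space and let $\mathbb D\subset H$ be a symmetric set of unit vectors. A \emph{run} of matching pursuit with target $f$ is a sequence of residuals satisfying
\begin{equation}\label{mp}
r_0=f,\qquad d_n\in\argmax_{d\in\mathbb D}\ip{r_{n-1}}{d},\qquad q_n=\ip{r_{n-1}}{d_n},\qquad r_n=r_{n-1}-q_nd_n.
\end{equation}
The variation norm $\|f\|_{\mathcal K_1(\mathbb D)}$ is the gauge of the closed convex hull of $\mathbb D$. When it is finite, $f$ has $n$-term approximations with error $O(n^{-1/2})$. For matching pursuit, DeVore and Temlyakov \cite{DT} obtained the exponent $1/6$, Konyagin and Temlyakov \cite{KT} obtained $11/62$, and Sil'nichenko \cite{Sil} obtained
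\begin{equation}\label{gamma}
\alpha=\frac{\gamma}{2(2+\gamma)}=0.182\ldots,\qquad\text{where }\gamma>1\text{ solves}\quad(1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma.
\end{equation}
In the other direction, Livshitz and Temlyakov \cite{LT} and Livshits \cite{Liv} gave examples with exponents $0.27$ and $0.1898$. Klusowski and Siegel \cite{KS} then showed that no exponent larger than $\alpha$ is valid for all dictionaries.

Now let $\mathbb D$ be the union of the unit spheres of $K$ closed subspaces $V_i$, with orthogonal projections $\Pi_i$. The variation space is $\sum_iV_i$, and \eqref{mp} becomes
\[
i_n\in\argmax_i\|\Pi_ir_{n-1}\|,\qquad q_n=\|\Pi_{i_n}r_{n-1}\|,\qquad r_n=r_{n-1}-\Pi_{i_n}r_{n-1}.
\]
Let $\alpha_K$ be the supremum of the exponents $a$ such that $\|r_n\|=O(n^{-a})$ for all $K$-tuples of subspaces, all $f\in\sum_iV_i$, and all runs. Borodin and Kopeck\'a \cite[Theorem 3]{BK} proved that $\alpha_2=1/2$, and asked whether the rate for general dictionaries can be refined when $K\ge3$ \cite[Problem 2]{BK}. Their companion problem, in which $i_n$ is cyclic, was solved by Reich and Zalas \cite[Theorem 4.3]{RZ}: the cyclic order gives $\|r_n\|=O(n^{-1/2})$ for every $K$ and every $f\in\sum_iV_i$.

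For the greedy order and $K\geq 3$, we know of no published bounds beyond $\alpha\le\alpha_K\le1/2$. The dictionary of \cite{KS} consists of infinitely many lines. They cannot simply be grouped into finitely many subspaces, because a step along $V_i$ makes the residual orthogonal to all of $V_i$. Our first result is that the optimal rate is lost as soon as the algorithm has a choice to make.

\begin{theorem}\label{three}
There exist $c,\delta_0>0$, three closed subspaces of a separable Hilbert space, and a target $f$ in their sum, such that every run of matching pursuit satisfies
\[
\|r_n\|\ge c\,n^{-1/2+\delta_0},\qquad n\ge1.
\]
Thus, for $K\geq 2$, we have $\alpha_K=1/2$ if and only if $K=2$.
\end{theorem}

Our second result gives the order of $\alpha_K-\alpha$ up to a power of $\log K$.

\begin{theorem}\label{many}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
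\item[(a)] For any $K\ge2$ closed subspaces and any $f$ in their sum, every run satisfies
\[
\|r_n\|\le C\|f\|_{\mathcal K_1(\mathbb D)}\,n^{-\alpha-c(\log K)/K},\qquad n\ge1.
\]
\item[(b)] For every sufficiently large $K$ there exist $c_K>0$, $K$ closed subspaces of a separable Hilbert space, and a target $f$ in their sum, for which the run is unique and
\[
\|r_n\|\ge c_K\,n^{-\alpha-C(\log K)^5/K},\qquad n\ge1.
\]
\end{itemize}
In particular, $\alpha_K=\alpha+K^{-1+o(1)}$.
\end{theorem}

Both examples occur in additive regression. Let $W$ be an isonormal Gaussian process on $H$, and let the real random variable $X_i$ generate the same $\sigma$-algebra as $W(V_i)$. Then $W(f)$ is an additive function of the $X_i$, and $\mathbb E[W(r)\mid X_i]=W(\Pi_ir)$. So, at the population level, greedy backfitting can be polynomially slower than cyclic backfitting with only three covariates.

Several ingredients come from earlier work. Slow zigzagging between nearly parallel subspaces is classical, and is used in \cite{BK}. The plan of prescribing an asymptotically self-similar run, and the device of two atoms whose span contains the target, are taken from \cite{LT,Liv,KS}. Specifying a worst case through its Gram matrix is familiar from performance estimation \cite{DTe}. Theorem \ref{many}(a) is a stability version of the estimate in \cite{Sil}. The main new ingredients are the amplification mechanism behind Theorem \ref{three}, and a binary encoding which lets polynomially many phases of a run share polylogarithmically many subspaces.

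Finally, we remark that our $\delta_0$ is small and is not computed. We do not determine the value of $\alpha_3$, or the correct power of $\log K$ in Theorem \ref{many}.

\section{Construction of the Three Subspaces}

This section proves Theorem \ref{three}. Let $\lambda$ be large and put $\epsilon_j=\lambda^{-j}$. Here $C$ denotes absolute constants, and $o(1)$ tends to zero as $\lambda\to\infty$, uniformly in all indices and all runs.

\subsection{Basic Construction}
Let $F=\ell^2(\mathbb Z)$, with standard basis $\{w_j\}$, and let $H=F\oplus\ell^2(\mathbb N)$. We write $|\cdot|$ for the norm of either summand. Put $\mathcal O=\{1,3,5,7,9,11\}$, and let $\iota(j)$ be $1$ for odd $j$ and $2$ for even $j$. For $j\ge1$ define three points of $F$ by
\[
p_0^j=-w_j,\qquad p^j_{\iota(j)}=w_j,\qquad p^j_{3-\iota(j)}=-\frac25\sum_{m\in\mathcal O}w_{j-m}.
\]
The last has squared norm $24/25$. For $i=0,1,2$ let
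\[
E_iy=\big(\epsilon_j\ip{p_i^j}{y}\big)_{j\ge1},\qquad V_i=\{(y,E_iy):y\in F\}.
\]
Note that $\|E_i\|\le2/\lambda$. A triple $z=(z_0,z_1,z_2)\in F^3$ represents the element $(y,x)=\sum_i(z_i,E_iz_i)$, where
\[
y=z_0+z_1+z_2,\qquad x_j=\epsilon_j\ell_j(z),\qquad \ell_j(z):=\sum_i\ip{p_i^j}{z_i}.
\]
We have $|\ell_j(z)|\le|z|_1:=\sum_i|z_i|$. For $j\in\mathbb Z$, let $u_j$ be the triple with $-w_j/2$ in slot $0$, $w_j/2$ in slot $\iota(j)$, and zero in the remaining slot. Then $|u_j|_1=1$, and
\begin{equation}\label{pairing}
\ell_l(u_j)=1\ \text{ if }l=j,\qquad \ell_l(u_j)=-\tfrac15\ \text{ if }l-j\in\mathcal O,\qquad\ell_l(u_j)=0\ \text{ otherwise}.
\end{equation}
The target $f$ is the element represented by $z(0)=-\sum_{j=-10}^0u_j$. It satisfies $\|f\|\le C/\lambda$.

The idea is that the algorithm cancels $x_1,x_2,\dots$ in turn, each in nearly the cheapest way. Since $24/25<1$, the cheapest way to cancel $x_j$ is to move along $u_j$. By \eqref{pairing}, this passes $6/5$ of the cancelled value of $\ell_j$ on to later functionals.

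\subsection{Estimates for the Step Sizes}
Fix a run. If step $n$ subtracts $(h,E_ih)\in V_i$, we obtain $z(n)$ from $z(n-1)$ by subtracting $h$ from slot $i$. Then $z(n)$ represents $r_n$, and $|z(n)-z(n-1)|_1\le q_n$. For $r_n=(y,x)$ and $j\ge0$ put
\[
A_j(n)=\Big(|y|^2+\sum_{l\le j}x_l^2\Big)^{1/2},\qquad T_j(n)=\Big(\sum_{l>j}x_l^2\Big)^{1/2}\le2\epsilon_{j+1}|z(n)|_1.
\]

\begin{lemma}\label{stepsize}
For $n\ge2$ and $j\ge1$ we have $A_0(n)\le C\lambda^{-2}$ and
\[
A_j(n)\le(1+o(1))\frac{q_{n+1}}{2\epsilon_j}+\frac C\lambda T_j(n).
\]
\end{lemma}
\begin{proof}
If $q_n=0$, then $r_{n-1}$ both lies in and is orthogonal to $\sum_i V_i$, so it vanishes. We may thus assume that $q_n>0$, and then $i:=i_n$ differs from $i':=i_{n-1}$.

For $r=(y,x)$ let $a_k(r)=y+E_k^*x$. Since $\ip{r}{(h,E_kh)}=\ip{a_k(r)}h$, we have
\[
\|\Pi_kr\|\le|a_k(r)|\le(1+o(1))\|\Pi_kr\|.
\]
The side lengths $D_{kk'}(n)=|a_k(r_n)-a_{k'}(r_n)|=|(E_k-E_{k'})^*x|$ change by at most $4q_n/\lambda$ in step $n$. As $a_i(r_n)=0$ and $a_{i'}(r_{n-1})=0$, we get, for every $k$,
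\[
D_{ik}(n)\le(1+o(1))q_{n+1},\qquad D_{i'k}(n-1)\le(1+o(1))q_n,\qquad D_{i'i}(n-1)\ge q_n.
\]
The first and third inequalities give $q_n\le(1+o(1))q_{n+1}$. There are only three indices, so every pair of distinct indices contains $i$ or $i'$. Hence all of the $D_{kk'}(n)$ are at most $(1+o(1))q_{n+1}$.

Write $r_n=(y,x)$. Pairing $(E_{\iota(l)}-E_0)^*x$ with $w_l$ and using \eqref{pairing}, we obtain
\[
|x_l|\le(1+o(1))\frac{q_{n+1}}{2\epsilon_l}+\frac15\sum_{m\in\mathcal O}\lambda^{-m}|x_{l+m}|.
\]
Also $|y|=|E_i^*x|\le2|x|/\lambda$, which gives the bound on $A_0(n)$ because $|x|\le\|f\|$. Taking the $\ell^2$ norm over $l\le j$ and adding $|y|$ gives
\[
A_j(n)\le(1+o(1))\frac{q_{n+1}}{2\epsilon_j}+\frac C\lambda\big(A_j(n)+T_j(n)\big),
\]
and the lemma follows.
\end{proof}

\subsection{Estimates for the Phases}
Set $n_0=2$ and $\theta_j=1$ for $-10\le j\le0$. For $j\ge1$ let $\theta_j=\ell_j(z(n_{j-1}))$, and let $n_j$ be the first $n\ge n_{j-1}$ with
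\begin{equation}\label{stop}
A_j(n)\le\lambda^{-1/2}\epsilon_{j+1}\theta_j.
\end{equation}
By Lemma \ref{stepsize}, \eqref{stop} also holds for $j=0$ and $n=n_0$. Write $\Theta_j=\sum_{l=-10}^j\theta_l$, with $\Theta_{-11}=0$.

\begin{lemma}\label{phases}
If $\lambda$ is large enough, then for every $j\ge1$,
\[
\Theta_{j-1}\le200\,\theta_j,\qquad \lambda^{2j}/16\le n_j<\infty,\qquad |z(n_{j-1})-z(n_j)-\theta_ju_j|_1=o(1)\theta_j.
\]
\end{lemma}
\begin{proof}
We use induction on $j$, noting that the first inequality is trivial for $-10\le j\le0$. The first two steps move $z$ by $o(1)$. So the inductive hypothesis and \eqref{pairing} give, for $1\le k\le j$,
\begin{equation}\label{recursion}
\Big|z(n_{k-1})+\sum_{l=-10}^{k-1}\theta_lu_l\Big|_1=o(1)\Theta_{k-1},\qquad \theta_k=\frac15\sum_{m\in\mathcal O}\theta_{k-m}+o(1)\Theta_{k-1}.
\end{equation}
All $\theta_l$ with $l<j$ are positive. Therefore $\theta_{k-1}\le5\theta_k+o(1)\Theta_{j-1}$ for $-9\le k\le j$, and
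\[
\Theta_{j-1}-\Theta_{j-12}\le6\sum_{m\in\mathcal O}\theta_{j-m}+o(1)\Theta_{j-1}=30\,\theta_j+o(1)\Theta_{j-1}.
\]
Each of the six numbers $\theta_{j-m}$, $m\in\mathcal O$, is at least $\Theta_{j-12}/200$. Thus $\Theta_{j-12}\le\frac{500}3\theta_j+o(1)\Theta_{j-1}$. Since $30+\frac{500}3<200$, adding the two estimates proves the first assertion.

The rest of the proof uses only the bounds $\theta_{j-1}\le200\theta_j$ and $|z(n_{j-1})|_1\le400\theta_j$, together with \eqref{stop} at $n_{j-1}$. In particular, the $o(1)$ terms do not accumulate in the induction. At the start of the phase,
\begin{equation}\label{start}
A_j(n_{j-1})\le A_{j-1}(n_{j-1})+\epsilon_j\theta_j=(1+o(1))\epsilon_j\theta_j,\qquad\|r_{n_{j-1}}\|\le2\epsilon_j\theta_j.
\end{equation}
Suppose that $n_{j-1}\le n<n_j$ and $\sum_{n_{j-1}<k\le n}q_k\le2\theta_j$. Then $T_j(n)\le C\epsilon_{j+1}\theta_j\le C\lambda^{1/2}A_j(n)$, so Lemma \ref{stepsize} gives
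\begin{equation}\label{qlower}
q_{n+1}\ge(2-o(1))\epsilon_jA_j(n).
\end{equation}
The next step lowers $A_j^2+T_j^2$ by $q_{n+1}^2$. It lowers $T_j^2$ by at most
\[
4\epsilon_{j+1}q_{n+1}T_j(n)\le C\lambda^{-1/2}\epsilon_jA_j(n)q_{n+1}=o(1)q_{n+1}^2.
\]
Consequently,
\[
A_j(n)-A_j(n+1)\ge\frac{(1-o(1))q_{n+1}^2}{2A_j(n)}\ge(1-o(1))\epsilon_jq_{n+1}.
\]
Summing and using \eqref{start}, we see that the step sizes in this phase add up to at most $(1+o(1))\theta_j$. So our supposition persists throughout the phase. By \eqref{stop} and \eqref{qlower} these step sizes are bounded below, and hence $n_j<\infty$.

The triple $\Delta=z(n_{j-1})-z(n_j)$ therefore satisfies, by \eqref{stop} and \eqref{start},
\[
|\Delta|_1\le(1+o(1))\theta_j,\qquad\ell_j(\Delta)=(1+o(1))\theta_j,\qquad|\Delta_0+\Delta_1+\Delta_2|=o(1)\theta_j.
\]
So each of the three non-negative numbers $|\Delta_i|-\ip{p_i^j}{\Delta_i}$ is $o(1)\theta_j$. Since $|p^j_{3-\iota(j)}|^2=24/25$, this forces $|\Delta_{3-\iota(j)}|=o(1)\theta_j$. It also forces $\Delta_0$ and $\Delta_{\iota(j)}$ to lie within $o(1)\theta_j$ of $-|\Delta_0|w_j$ and $|\Delta_{\iota(j)}|w_j$. By the last two relations in the display, both lengths are $(\frac12+o(1))\theta_j$. Thus $|\Delta-\theta_ju_j|_1=o(1)\theta_j$.

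Finally, the step sizes in the phase add up to at least $|\Delta|_1\ge\theta_j/2$, while their squares add up to at most $4\epsilon_j^2\theta_j^2$. The Cauchy--Schwarz inequality gives $n_j\ge\lambda^{2j}/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Fix $\lambda$ as in Lemma \ref{phases}, so that $\Theta_j\ge1.005^j$. Given $n$, take the least $j\ge1$ with $\lambda^{2j}\ge16n$. Then $n\le n_j$, and
\[
\|r_n\|\ge\|r_{n_j}\|\ge\epsilon_{j+1}\theta_{j+1}\ge\frac{1.005^j}{200\,\lambda^{j+1}}\ge c\,n^{-1/2+\delta_0},\qquad\delta_0=\frac{\log1.005}{2\log\lambda}.\qedhere
\]
\end{proof}

\section{Construction of the $K$ Subspaces}\label{outline}

In this section we reduce Theorem \ref{many}(b) to two propositions. For $1\le p\le6/5$ put
\begin{equation}\label{xmu}
x_p=(1+p)^{1/(2+p)},\qquad\mu_p=\big(x_p-1+x_p^{-p-1}\big)^{-1}.
\end{equation}
The number $x_p$ minimizes $x+x^{-p-1}$, increases with $p$, and lies in $(1.25,1.28)$. Equation \eqref{gamma} says that $\mu_\gamma=\gamma$. The function $p/\mu_p$ has derivative $\mu_p^{-1}-px_p^{-p-1}\log x_p>0$, and its values at $1$ and $6/5$ are $0.88\ldots$ and $1.03\ldots$. Hence $1<\gamma<6/5$.

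The construction depends upon a constant $0<c_0<1$ and a small number $h>0$, which measures the loss in the exponent. We set
\[
\delta=h^3,\quad\eta=h^{10},\quad D=\lceil\log_2(1/\eta)\rceil,\quad P=2D^2,\quad M=\Big\lfloor\frac{c_0}{Ph^2}\Big\rfloor,\quad L=\Big\lceil\frac{2\log(1/h)}\delta\Big\rceil.
\]
Given $p$, let $a=p/2$, $b=a+1$, and $t_j=e^{\delta j}$. The run will be divided into phases. Phase $j$ leads from a residual $R_{j-1}$ to a residual $R_j$, using steps of total size about $t_j-t_{j-1}$. The inner products $\ip{R_l}{R_j}$ will be asymptotic to
\[
G_{l,j}=(t_lt_j)^{-a}\kappa_{j-l},
\]
where $\kappa$ is an even real sequence. The mean correlation of $R_l$ with the atoms of phase $j$ is then approximately
\begin{equation}\label{chi}
\frac{G_{l,j-1}-G_{l,j}}{t_j-t_{j-1}}=t_l^{-p-1}\chi_{j-l},\qquad\text{where}\quad\chi_m:=e^{-b\delta m}\,\frac{e^{a\delta}\kappa_{m-1}-\kappa_m}{1-e^{-\delta}}.
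\end{equation}
We write $q_-=2\chi_0$ and $q_+=2\chi_1$. These will be the normalized step sizes near the end of one phase and near the start of the next.

\begin{proposition}\label{realize}
Fix $0<c_0<1\le C_0$, and let $h$ be sufficiently small. Suppose that $p\in[1,6/5]$ and the even sequence $\kappa$ satisfy the following conditions:
\begin{itemize}
\item[(i)] $\kappa_m=0$ for $|m|>L$, and $\sum_m\kappa_me^{im\xi}>0$ for all real $\xi$.
\item[(ii)] $1/2\le q_-\le2$ and $C_0^{-1}h^2\le q_+-q_-\le C_0h^2$.
\item[(iii)] For every $m\in\mathbb Z$ there are numbers $A_0,\dots,A_D$ such that
\[
\max_{0\le k<M}\Big|\chi_{m+k}-\sum_{\nu=0}^DA_\nu\Big(\frac kM\Big)^\nu\Big|\le C_0\eta,\qquad|A_0|+10P\max_{\nu\ge1}|A_\nu|\le(1-h)q_-.
\]
\end{itemize}
Then there exist $O(h^{-1}\log^5(1/h))$ closed subspaces of a separable Hilbert space, and a target in their sum, for which the run is unique and $\inf_{n\ge1}n^{p/(2(2+p))}\|r_n\|>0$.
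\end{proposition}

\begin{proposition}\label{kernel}
There are absolute constants $c_0,C_0$ such that, for all sufficiently small $h$, the conditions of Proposition \ref{realize} can be satisfied with $p=\gamma+O(h)$.
\end{proposition}

The proofs occupy Sections \ref{secrealize} and \ref{seckernel}. Taking $h$ to be a large constant multiple of $K^{-1}\log^5K$, and repeating a subspace if necessary, gives Theorem \ref{many}(b).

\section{Proof of Proposition \ref{realize}}\label{secrealize}

We will construct vectors $R_j$ for $j\ge j_0$, and atoms $d_{s,j}$ for $j>j_0$ and $1\le s\le P$. In this section the constants in $O(\cdot)$ depend only upon $c_0$ and $C_0$. The symbol $o(1)$ denotes a quantity which tends to zero as $j_0\to\infty$ with $h$ fixed, uniformly in all other indices. We choose $j_0$ last, so that such terms can be absorbed into $O(\eta)$.

\subsection{Pools and Cycles}
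Cut the integers into blocks of $M$ consecutive numbers. A \emph{pool} is the set of even members, or of odd members, of a block. If $j$ has position $k\in\{0,\dots,M-1\}$ in its block, let $\beta(j)\in\{0,1\}^{D^2}$ list the first $D$ binary digits of each of $k/M,(k/M)^2,\dots,(k/M)^D$. Distinct members of a pool have distinct lists. By (iii), for each $l$ and each pool there are numbers $A,B_1,\dots,B_{D^2}$ with
\begin{equation}\label{digits}
\chi_{j-l}=A+\sum_\nu B_\nu\beta_\nu(j)+O(\eta)\quad\text{for $j$ in the pool},\qquad|A|+10P\max_\nu|B_\nu|\le(1-h)q_-.
\end{equation}
If $\chi_{j-l}$ vanishes on the whole pool, we take all of these numbers to be zero.

Each pool receives its own copy of the following directed graph. There are $D^2$ hubs $o_0,o_1,\dots,o_{D^2}=o_0$. For $1\le\nu\le D^2$ and $\beta\in\{0,1\}$, the \emph{branch} $(\nu,\beta)$ is a path of two edges from $o_{\nu-1}$ to $o_\nu$, through a midpoint of its own. A member $j$ of the pool determines the cycle $\mathcal C_j$ which follows the branches $(\nu,\beta_\nu(j))$. We denote its vertices by $v_{0,j}=o_0,v_{1,j},\dots,v_{P,j}=o_0$, and its edges by $e_{s,j}=(v_{s-1,j},v_{s,j})$. An edge has the same position $s$ in every cycle which contains it. The edges will correspond to subspaces, and phase $j$ will go around $\mathcal C_j$ many times.

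For a vertex $v$ and an edge $e$, let $\partial_v(e)$ be $1/2$ if $e$ leaves $v$, $-1/2$ if $e$ enters $v$, and zero otherwise. This function sums to zero around each cycle.

Next we describe the limiting geometry of the atoms. In an auxiliary Hilbert space take unit vectors $y_v$ for all vertices $v$, and $z_{v,j}$ for all $j$ and $v\in\mathcal C_j$. They are to be mutually orthogonal, except that
\begin{equation}\label{coupling}
\ip{z_{v_{0,j},j}}{z_{v_{0,j+1},j+1}}=1/4.
\end{equation}
Such vectors exist, since the prescribed Gram matrix is at least $I/2$. Put
\[
y_{v,j}=\sqrt{1-\eta}\,y_v+\sqrt\eta\,z_{v,j},\qquad g_{s,j}=\frac{y_{v_{s-1,j},j}-y_{v_{s,j},j}}{\sqrt2}.
\]
Then $\sum_sg_{s,j}=0$. The $z$-components show that the Gram matrix of $\{g_{s,j}:s<P\}$ is bounded below by a positive multiple of the identity, depending upon $h$. Moreover,
\begin{equation}\label{token}
\Big\langle\sum_{t\le s}g_{t,l},\,g_{s',j}\Big\rangle=(\partial_{v_{0,l}}-\partial_{v_{s,l}})(e_{s',j})+O(\eta),
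\end{equation}
with no error term if $j=l$.

\subsection{Target Correlations}
For each $l$ we define a function $W_l$ on the edges, which will be the normalized correlation with $R_l$. Consider a pool, with the numbers from \eqref{digits}. If it contains neither $l$ nor $l+1$, we give both edges of the branch $(\nu,\beta)$ the value $W_l=A+PB_\nu\beta/2$.

Otherwise the pool contains exactly one index $j'\in\{l,l+1\}$. Let $q=2\chi_{j'-l}\in\{q_-,q_+\}$. Define $W_l^0=q/2$ on the edges of $\mathcal C_{j'}$. On a branch $(\nu,\beta)$ outside $\mathcal C_{j'}$, let $W_l^0$ be $q/4$ on the first edge and $3q/4+PB_\nu(\beta-\beta_\nu(j'))$ on the second. On this pool we set
\[
W_l=W_l^0+q_-\partial_{v_{0,j'}}+(q-q_-)\partial_{v_{1,j'}}.
\]
Since $P|B_\nu|\le q/10$, for $0\le s<P$ we have
\begin{equation}\label{active}
|W_l^0+q\,\partial_{v_{s,j'}}|\le0.85\,q\quad\text{on all edges of this pool other than }e_{s+1,j'}.
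\end{equation}
Combining this for $s=0$ with (ii) and \eqref{digits}, we find that, over all pools,
\begin{equation}\label{Wbound}
W_l(e_{1,l})=W_l(e_{1,l+1})=q_-,\qquad|W_l(e)|\le(1-h)q_-\quad\text{for every other edge }e.
\end{equation}
In both cases of the definition, \eqref{digits} also gives
\begin{equation}\label{Wmean}
\frac1P\sum_{s=1}^PW_l(e_{s,j})=\chi_{j-l}+O(\eta),
\end{equation}
with no error term if $j\in\{l,l+1\}$.

\subsection{Inner Product Formulas}
Define $\rho=e^{-\delta(p+1)}q_-/q_+\in(0,1)$, and
\[
Q_j=q_+t_{j-1}^{-p-1},\quad N_j=\Big\lceil\frac{(t_j-t_{j-1})\log(1/\rho)}{PQ_j(1-\rho)}\Big\rceil,\quad\sigma_j=\rho^{1/(PN_j)},\quad Q_j'=\rho Q_{j-1}(1+N_{j-1}^{-2}).
\]
Note that $\rho Q_j=q_-t_j^{-p-1}$, that $\sigma_j=1-o(1)$, and that $N_j$ is comparable to $t_j^{p+2}$ for fixed $h$. Phase $j$ is to consist of $N_j$ rounds through $d_{1,j},\dots,d_{P,j}$, with the successive coefficients
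\[
Q_j',\ Q_j\sigma_j,\ Q_j\sigma_j^2,\ \dots,\ Q_j\sigma_j^{PN_j-1}.
\]
The total coefficient of $d_{s,j}$ is $\lambda_{s,j}=(1+o(1))(t_j-t_{j-1})/P$. We therefore let $X$ be the real vector space generated by the symbols $R_j$ and $d_{s,j}$, subject to the relations
\[
R_{j-1}-R_j=\sum_s\lambda_{s,j}d_{s,j}.
\]
Put $\widetilde R_j=R_{j-1}+(Q_j-Q_j')d_{1,j}$. Starting phase $j$ from $\widetilde R_j$ with first coefficient $Q_j$ produces the same subsequent residuals.

A symmetric table of inner products between the symbols defines a bilinear form on $X$ exactly when, for all indices,
\begin{align}
\sum_s\lambda_{s,j}\ip{R_l}{d_{s,j}}&=\ip{R_l}{R_{j-1}}-\ip{R_l}{R_j},\label{I}\\
\sum_t\lambda_{t,l}\ip{d_{t,l}}{d_{s,j}}&=\ip{R_{l-1}}{d_{s,j}}-\ip{R_l}{d_{s,j}}.\label{II}
\end{align}
We also need each step to be a projection. Whenever $e_{s,j}=e_{s,l}$, including the case $j=l$, we write $\Gamma_t=\ip{d_{t,l}}{d_{s,j}}$ and require that
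\begin{equation}\label{Z}
\sum_{t\le s}\sigma_l^{t+P}\Gamma_t+\sum_{t>s}\sigma_l^t\Gamma_t=0,\qquad\ip{\widetilde R_l}{d_{s,j}}=Q_l\sum_{t\le s}\sigma_l^{t-1}\Gamma_t,\qquad\ip{R_l}{d_{s,j}}=\rho\ip{\widetilde R_l}{d_{s,j}}.
\end{equation}
The first equation says that $\sum_t\sigma_l^{t-1}\Gamma_t=(1-\sigma_l^P)\sum_{t\le s}\sigma_l^{t-1}\Gamma_t$. Hence the correlation with $d_{s,j}$ is $\sigma_l^{Pm}\ip{\widetilde R_l}{d_{s,j}}$ after $m$ rounds, and is zero $s$ steps later. Thus \eqref{Z} implies the corresponding instance of \eqref{II}. It also shows that \emph{after every use of $d_{s,l}$, the residual is orthogonal to all atoms belonging to the edge $e_{s,l}$}. This remains true if the phase is continued beyond $N_l$ rounds.

\begin{lemma}\label{gram}
For large $j_0$ there is an inner product on $X$ for which the $d_{s,j}$ are unit vectors, \eqref{Z} holds, and
\begin{align}
\ip{R_l}{R_j}&=(1+o(1))G_{l,j},\label{RR}\\
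\ip{R_l}{d_{s,j}}&=t_l^{-p-1}\big(W_l(e_{s,j})+O(P\eta)\big),\label{Rd}\\
\ip{d_{t,l}}{d_{s,j}}&=\ip{g_{t,l}}{g_{s,j}}+o(1).\label{dd}
\end{align}
All three inner products vanish when $|l-j|>L+M+1$.
\end{lemma}
\begin{proof}
We fill in the table in four steps.

\emph{Step 1.} Within phase $j$, let $\ip{d_{t,j}}{d_{s,j}}$ be $1$ if $t=s$, be $-(\sigma_j^{-1}+\sigma_j^{1-P})^{-1}$ if $t\equiv s\pm1\pmod P$, and be zero otherwise. Then \eqref{dd} and the first equation of \eqref{Z} hold for $l=j$.

For each unordered pair $l\ne j$, fix a position $s_0$ with $e_{s_0,l}\ne e_{s_0,j}$. Set $\ip{d_{t,l}}{d_{s,j}}=\ip{g_{t,l}}{g_{s,j}}$ when $s,t\ne s_0$. For either ordering of the pair, and each $s$ with $e_{s,l}=e_{s,j}$, solve the first equation of \eqref{Z} for $\ip{d_{s_0,l}}{d_{s,j}}$. The solution satisfies \eqref{dd}, because $\sum_tg_{t,l}=0$.

Whenever $e_{s,l}=e_{s,j}$, the other two equations of \eqref{Z} now define $\ip{R_{l-1}}{d_{s,j}}$ and $\ip{R_l}{d_{s,j}}$. No entry is defined twice, since the members of a pool have the same parity. By \eqref{token},
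\[
\ip{\widetilde R_l}{d_{s,j}}=Q_l\big(\tfrac12+\partial_{v_{0,l}}(e_{s,j})+O(\eta)\big).
\]
Comparing with the definitions of $W_{l-1}$ and $W_l$ shows that both entries satisfy \eqref{Rd}. For $l=j$ the error term is $o(1)$.

\emph{Step 2.} For $|l-j|\ge2$ set $\ip{R_l}{R_j}=G_{l,j}$. Equation \eqref{I} with $l=j-1$ and $l=j$ prescribes the differences
\[
\ip{R_{j-1}}{R_{j-1}}-\ip{R_{j-1}}{R_j}\qquad\text{and}\qquad\ip{R_{j-1}}{R_j}-\ip{R_j}{R_j}.
\]
By Step 1, \eqref{Wmean} and \eqref{chi}, they are $1+o(1)$ times the corresponding differences of $G$, which are positive. We define the entries with $|l-j|\le1$ by summing these differences from infinity. This gives \eqref{RR}.

\emph{Step 3.} Let $l\notin\{j-1,j\}$. The entry $\ip{R_l}{d_{s,j}}$ has been defined only if $e_{s,j}$ lies on $\mathcal C_l$ or $\mathcal C_{l+1}$. At most one of these cycles belongs to the pool of $j$, and it differs from $\mathcal C_j$. So at least one of the $P$ entries is free. Set all but one of the free entries equal to $t_l^{-p-1}W_l(e_{s,j})$, and solve \eqref{I} for the last. By \eqref{chi}, \eqref{Wmean} and \eqref{RR}, it satisfies \eqref{Rd}.

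\emph{Step 4.} Let $l\ne j$. For each $s\ne s_0$ with $e_{s,l}\ne e_{s,j}$, solve \eqref{II} for $\ip{d_{s_0,l}}{d_{s,j}}$. Do the same with $l$ and $j$ exchanged. Only $\ip{d_{s_0,l}}{d_{s_0,j}}$ remains, and we find it from \eqref{II} with $s=s_0$. In each case the right side of \eqref{II} is $o(1)\lambda_{s_0,l}$, so $\sum_tg_{t,l}=0$ again gives \eqref{dd}.

One equation is unchecked, namely \eqref{II} with $s=s_0$ and with $l,j$ exchanged. Multiply the $P$ equations \eqref{II} for the ordered pair $(l,j)$ by $\lambda_{s,j}$ and add. By \eqref{I}, the result is
\[
\sum_{s,t}\lambda_{t,l}\lambda_{s,j}\ip{d_{t,l}}{d_{s,j}}=\ip{R_{l-1}-R_l}{R_{j-1}-R_j}.
\]
This identity is symmetric in $l$ and $j$, so it is also a combination, with positive weights, of the $P$ equations for $(j,l)$. Since $P-1$ of those hold, so does the last.

The table is now consistent, and these steps give zero when $|l-j|>L+M+1$. The vectors $t_j^aR_j$, together with the $d_{s,j}$ for $s<P$, form a basis of $X$. In this basis the table differs entrywise by $o(1)$ from the direct sum of $(\kappa_{j-l})$ and the Gram matrix of $\{g_{s,j}:s<P\}$. Both summands are bounded below by a positive multiple of the identity, the first by (i). The bandwidth does not depend upon $j_0$, so the difference has operator norm $o(1)$. Hence the form is positive definite for large $j_0$.
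\end{proof}

Let $H$ be the completion of $X$. For an edge $e$, let $U_e$ be the span of the atoms $d_{s,j}$ with $e_{s,j}=e$, and let $\Pi_e$ be the projection onto it. Give two edges the same color if they are copies of the same edge, their pools have the same parity, and the numbers of their blocks are congruent modulo $\lceil2L/M\rceil+10$. Let $V_i$ be the closed span of the $U_e$ of color $i$. The number of colors is
\[
O(PL/M)=O\big(h^{-1}\log^5(1/h)\big).
\]
By the last assertion of Lemma \ref{gram}, the spaces $U_e$ of one color are mutually orthogonal, and any combination of $R_l,d_{1,l},\dots,d_{P,l}$ is orthogonal to all but at most one of them. To verify the greedy choices, it therefore suffices to compare the norms $\|\Pi_er\|$.

\subsection{Estimates for the Greedy Conditions}
There are at most $M\le h^{-2}$ atoms spanning $U_e$. By \eqref{dd}, their Gram matrix is $(1-\eta)\mathbf 1\mathbf 1^{T}+\eta I+o(1)$. So if a vector $r$ has inner product $w+O(P\eta)$ with each of them, where $w=O(1)$, then
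\begin{equation}\label{proj}
\|\Pi_er\|\le\frac{|w|}{\sqrt{1-\eta}}+O\big(P\sqrt{M\eta}\big)\leq|w|+O(h^3).
\end{equation}
Fix a phase $l$. For $\rho\le\tau\le1$ and $0\le s<P$ define
\[
r(\tau,s)=R_l+\frac{\tau-\rho}{1-\rho}(\widetilde R_l-R_l)-\tau Q_l\sum_{t\le s}\sigma_l^{t-1}d_{t,l},\qquad F_e(\tau,s)=\|\Pi_er(\tau,s)\|-\tau Q_l\sigma_l^s.
\]
For $0<Pm+s<PN_l$, the intended residual after $Pm+s$ steps is $r(\tau,s)$ with $\tau=\sigma_l^{Pm}$. By \eqref{Z}, its projection onto $U_{e_{s+1,l}}$ is the intended step $\tau Q_l\sigma_l^sd_{s+1,l}$. We must show that $F_e(\tau,s)<0$ at these points for every $e\ne e_{s+1,l}$. Since $F_e$ is convex in $\tau$, we examine the endpoints.

At $\tau=1$, we use $t_{l-1}^{-p-1}$ as the unit of length, so that the intended step has size $q_++o(1)$. By \eqref{token}, \eqref{Rd} and \eqref{dd}, the inner products of $r(1,s)$ with the atoms of $e$ are, up to $O(P\eta)$, equal to $(W^0_{l-1}+q_+\partial_{v_{s,l}})(e)$ if $e$ is in the pool of $l$, and to $W_{l-1}(e)$ otherwise. Hence \eqref{active}, \eqref{Wbound}, \eqref{proj} and (ii) give
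\begin{equation}\label{left}
F_e(1,s)\le-\frac{h^2}{2C_0}\,t_{l-1}^{-p-1},\qquad e\ne e_{s+1,l}.
\end{equation}
At $\tau=\rho$, we use the unit $t_l^{-p-1}$, so that the step has size $q_-+o(1)$. The corresponding values are $(W_l^0+q_-\partial_{v_{s,l}})(e)$ and $W_l(e)$. The same estimates give $F_e(\rho,s)<0$ for every $e\ne e_{s+1,l}$, except possibly for $e_*:=e_{1,l+1}$.

It remains to consider $e_*$. By \eqref{Z} for phase $l+1$, we have $\Pi_{e_*}R_l=Q_{l+1}'d_{1,l+1}$. Suppose first that $s\ge1$, and keep the unit $t_l^{-p-1}$. By \eqref{coupling} and \eqref{dd}, the inner product of $r(\rho,s)-R_l$ with an atom $d_{1,j}$ of $e_*$ is $-q_-\eta/8+o(1)$ if $j=l\pm1$, and is $o(1)$ otherwise. The Gram matrix of these atoms is at least $(\eta-o(1))I$. Therefore, in this unit,
\[
\|\Pi_{e_*}r(\rho,s)\|^2\le q_-^2\Big(1-\frac\eta4+\frac\eta{32}\Big)+o(1),
\]
and $F_{e_*}(\rho,s)<0$.

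If $s=0$, then $F_{e_*}(\rho,0)=\rho Q_lN_l^{-2}$. The values of $\tau$ which occur inside the phase satisfy
\[
\tau-\rho\ge\rho(\sigma_l^{-P}-1)\ge\rho\log(1/\rho)/N_l.
\]
Convexity and \eqref{left} show that $F_{e_*}(\tau,0)<0$ at all of them once $j_0$ is large.

Finally, at the end of the phase we have $\|\Pi_eR_l\|\le\rho Q_l<Q_{l+1}'$ for every $e\ne e_*$. For $e=e_{1,l}$ this follows from \eqref{Z}, and for the other edges it was shown above. So phase $l+1$ starts at exactly the intended step.

We conclude that the run from $f=R_{j_0+1}$ is unique and follows the prescribed phases. It reaches $R_j$ after a number of steps comparable to $t_j^{p+2}$, and $\|R_j\|$ is comparable to $t_j^{-p/2}$. Since $\|r_n\|$ is non-increasing, the required lower bound follows.

To place $f$ in the sum of the subspaces, adjoin a unit vector $u\perp H$, and add the two lines spanned by $u$ and by $u+\epsilon f$. Every residual is orthogonal to $u$, and all but finitely many are orthogonal to $f$. For small $\epsilon>0$, neither line is ever selected. This proves Proposition \ref{realize}.

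\section{Proof of Proposition \ref{kernel}}\label{seckernel}

Let $C_1$ be a large constant, to be fixed below. By the remarks after \eqref{xmu}, we can choose $p=\gamma+O(h)$ such that $\mu:=\mu_p=(1-C_1h)p$. For small $h$ we have $\mu\le p\le6/5$ and $2\mu-p>1$. The constants in the estimates below do not depend upon $C_1$. We write $x=x_p$.

\subsection{A Positive Definite Function}
Define
\[
g(t)=\begin{cases}1-\mu(t-1),&1\le t\le x,\\ \mu t^{-p-1},&t\ge x,\end{cases}\qquad k(y)=e^{a|y|}g(e^{|y|}),\qquad k_1(y)=\big(k(y)-\mu he^{-a|y|}\big)_+.
\]
By \eqref{xmu}, $g$ is continuously differentiable. The function $k$ equals $(1+\mu)e^{a|y|}-\mu e^{b|y|}$ for $|y|\le Y:=\log x$, and equals $\mu e^{-b|y|}$ otherwise. In the sense of distributions,
\[
b^2k-k''=(2\mu-p)\,\mathrm{Dirac}_0+(1+\mu)(1+p)e^{a|y|}\mathbf 1_{|y|<Y}.
\]
Since $Y<1/4$, $a\le3/5$, and $(\sin z)/z\ge-1/\pi$, we have
\[
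\int_0^Ye^{ay}\cos(\xi y)\,dy\ge-\frac Y\pi-\frac{Y(e^{aY}-1)}2\ge-\frac1{10}.
\]
Hence $(b^2+\xi^2)\widehat k(\xi)\ge1-2(2.2)^2/10>0.03$ for every $\xi$.

The difference $k-k_1$ equals $\mu he^{-a|y|}$ for $|y|\le\log(1/h)$, and equals $\mu e^{-b|y|}$ otherwise. Applying $b^2-d^2/dy^2$ to it gives a measure of total variation $O(h)$. Thus $\widehat{k_1}>0$ for small $h$. Note that $k_1$ is supported in $|y|\le\log(1/h)$.

The continuous counterpart of the sequence $\chi$ is
\[
\psi_1(y)=e^{-by}\big(ak_1(y)-k_1'(y)\big)=-\frac d{dt}\Big[t^{-a}k_1(\log t)\Big]_{t=e^y}.
\]
We claim that $|\psi_1|\le\mu$. For $t>1$ the bracket is $(g(t)-\mu ht^{-p})_+$, and the claim follows from $-\mu\le g'\le0$. For $t<1$ the bracket is $(t^{-p}g(1/t)-\mu h)_+$. The derivative of $t^{-p}g(1/t)$ is $\mu$ for $t\le1/x$. For $s=1/t\in[1,x]$ it is
\[
\mu(p+1)s^{p+2}-p(1+\mu)s^{p+1},
\]
which increases with $s$ from $\mu-p$ to $\mu$, because $2\mu>p$. This proves the claim. The same formulas show that $\psi_1$ has an upward jump of size $2\mu-p-O(h)\geq 1/2$ at the origin, and is uniformly Lipschitz on $(-1/5,0)$ and on $(0,1/5)$.

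\subsection{Smoothing and Sampling}
The probability density $\phi(y)=(\pi h\cosh(y/h))^{-1}$ has the positive Fourier transform $1/\cosh(\pi h\xi/2)$. So $k_2=k_1*\phi$ is even, smooth and positive definite. We set
\[
\kappa_m=k_2(\delta m)\mathbf 1_{|m|\le L}+h^{20}\mathbf 1_{m=0}.
\]
For $|y|\ge2\log(1/h)$ we have $|k_2(y)|\le Ce^{-|y|/(2h)}$, and thus $\sum_{|m|>L}e^{2\delta|m|}|k_2(\delta m)|\le h^{21}$ for small $h$. Since $\sum_mk_2(\delta m)e^{im\xi}\ge0$, condition (i) follows. We also obtain, uniformly in $m$,
\begin{equation}\label{sample}
\chi_m=\psi(\delta m)+O(h^{17}),\qquad\psi(y):=e^{-by}\,\frac{e^{a\delta}k_2(y-\delta)-k_2(y)}{1-e^{-\delta}}.
\end{equation}
Let $\phi_b(y)=e^{-by}\phi(y)$, and let $\omega$ be the probability density on $[0,\delta]$ proportional to $e^{-y}$. Then
\[
\psi_2(y):=e^{-by}(ak_2(y)-k_2'(y))=(\psi_1*\phi_b)(y),\qquad\psi=\psi_2*\omega=\psi_1*\Psi,\qquad\Psi:=\phi_b*\omega.
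\]
We have $\psi_2(0)=ak_2(0)=a+O(h)$ and $|\psi_2'|\le C/h$. Hence $q_-=p+O(h)$. On $[0,\delta]$, the jump of $\psi_1$ contributes to $\psi'$ a positive amount comparable to $\Psi$, and so to $1/h$. The rest of $\psi_1$ contributes $O(1)$. Therefore $q_+-q_-$ is positive and comparable to $\delta/h=h^2$, which proves (ii).

Put $\bar\mu=\mu\int\Psi=\mu(1+O(h^2))$. We now fix $C_1$ so large that $\bar\mu\le(1-h)q_-$. For real $y$ and complex $z$ with $|z|\le h$, we have $|\cosh((y+z)/h)|\ge e^{-1}\cos(1)\cosh(y/h)$. Thus $\Psi$ extends analytically, with $|\Psi(y+z)|\le C\Psi(y)$. Since $\bar\mu\pm\psi=(\mu\pm\psi_1)*\Psi$ and $\mu\pm\psi_1\ge0$, it follows that
\[
|\bar\mu\pm\psi(y+z)|\le C\big(\bar\mu\pm\psi(y)\big).
\]
Take $A_\nu=\psi^{(\nu)}(\delta m)(\delta M)^\nu/\nu!$. As $\delta M\le c_0h/P$, Cauchy's estimates give
\[
|A_\nu|\le C(c_0/P)^\nu\big(\bar\mu-|A_0|\big),\qquad\nu\ge1.
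\]
If $c_0$ is a small enough absolute constant, then $|A_0|+10P|A_\nu|\le\bar\mu$ for all $\nu\ge1$, and $\sum_{\nu>D}|A_\nu|=O(2^{-D})=O(\eta)$. Together with \eqref{sample}, this proves (iii) and Proposition \ref{kernel}.

\section{Proof of Theorem \ref{many}(a)}

Normalize $\|f\|_{\mathcal K_1(\mathbb D)}=1$, so that $q_n\le1$, and put $b_n=1+q_1+\dots+q_n$. Since $\|r_n\|_{\mathcal K_1(\mathbb D)}\le b_n$, we have $\|r_n\|^2\le q_{n+1}b_n$. As in \cite{DT}, the numbers $s_n=\|r_n\|^2/b_n^2$ then satisfy $s_{n+1}\le s_n(1-s_n)$, and so
\begin{equation}\label{DTbound}
\|r_n\|^2\le b_n^2/(n+1).
\end{equation}
We parametrize the run by its length. For $u\in S_n:=[b_{n-1},b_n)$ let
\[
r(u)=r_{n-1},\qquad q(u)=q_n,\qquad d(u)=d_n,\qquad E(u)=\|r_{n-1}\|^2-q_n(u-b_{n-1}).
\]
If $b_\infty=\lim b_n$ is finite, then $r_n\to0$, and we let all four functions vanish on $[b_\infty,\infty)$. The function $E$ is continuous, $E'=-q$ almost everywhere, and $E(u)\le uq(u)$. Throughout this section $x=x_\gamma$, and all constants are absolute.

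\subsection{A Monotone Quantity}
We first put the estimate of \cite{Sil} in a form which retains the losses. Define
\[
\Phi(u)=(x-1)u^\gamma E(u)+x^{-1}u^\gamma E(xu)-\gamma x^{-\gamma-1}\int_u^{xu}E(t)t^{\gamma-1}dt.
\]

\begin{lemma}\label{lyap}
We have $\frac1{30}u^\gamma E(u)\le\Phi(u)\le2u^\gamma E(u)$. For almost every $u\geq 1$,
\[
-2u^{1-\gamma}\Phi'(u)\ge\int_u^{xu}\big(q(u)-\ip{r(u)}{d(v)}\big)dv+\int_1^u\big(q(xu)+\ip{r(xu)}{d(v)}\big)dv,
\]
and both integrands are non-negative.
\end{lemma}
\begin{proof}
Recall that $x-1+x^{-\gamma-1}=1/\gamma$. As $E$ is non-increasing, $\Phi(u)$ lies between $(1/\gamma-1/x)u^\gamma E(u)$ and $2u^\gamma E(u)$. This gives the first assertion. Differentiation gives
\[
-u^{1-\gamma}\Phi'(u)=(x-1)uq(u)+uq(xu)-E(u).
\]
Let $t=xu$, and let $u',t'$ be the left endpoints of the intervals $S_n$ (or $[b_\infty,\infty)$) which contain $u,t$. Call the two integrands $e_1(v)$ and $e_2(v)$. The greedy rule gives $0\le e_1\le2q(u)$ and $0\le e_2\le2q(t)$, and $e_1$ vanishes on the interval containing $u$. Expanding $r(t)=r(u)-\int_{u'}^{t'}d(v)dv$, we get
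\[
\ip{r(u)}{r(t)}=E(u)-q(u)(t'-u)+\int_u^{t'}e_1\ge E(u)-q(u)(t-u)+\frac12\int_u^te_1.
\]
Expanding $r(u)=f-\int_1^{u'}d(v)dv$ and using $\ip f{r(t)}\le q(t)$, we get
\[
\ip{r(u)}{r(t)}\le q(t)u'-\int_1^{u'}e_2\le q(t)u-\frac12\int_1^ue_2.
\]
Comparing the two bounds completes the proof.
\end{proof}

\subsection{The Loss Forced by $K$ Subspaces}
The next lemma rests on two observations. If $\Phi$ is nearly constant, then every scale of $u$ must use many subspaces, and separated scales must use mostly different ones.

\begin{lemma}\label{loss}
There is a $c_1>0$ such that the following holds for all large $K$. If $R$ is the largest integer with $x^{3R}\le\sqrt K$, and $U\ge K^2$, then
\[
\Phi(x^{3R+3}U)\le(1-c_1R^2/K)\,\Phi(U).
\]
\end{lemma}
\begin{proof}
Let $\epsilon=c_1R^2/K\le1/2$, where $c_1\le 1$, and suppose that the conclusion fails. On $[U,x^{3R+3}U]$, the function $E(u)$ is then comparable to $\Phi(U)u^{-\gamma}>0$, and
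\begin{equation}\label{qmin}
q(u)\ge c\,\Phi(U)u^{-\gamma-1}.
\end{equation}
Put $\hat r(u)=r(u)/q(u)$, so that $\|\Pi_i\hat r(u)\|\le1$ for every $i$. Let
\[
U_k=x^{3k}U,\qquad J_k=[U_k/\sqrt x,\,U_k],\qquad I_k=[U_k,\,\sqrt x\,U_k].
\]
Integrating Lemma \ref{lyap} and using \eqref{qmin}, we obtain
\begin{gather}
\sum_{k=1}^RU_k^{-2}\iint_{\substack{u,v\in J_k\cup I_k\\u<v}}\big(1-\ip{\hat r(u)}{d(v)}\big)\,dv\,du\le C\epsilon,\label{future}\\
\int_{J_l}\int_{I_k}\big(1+\ip{\hat r(u)}{d(v)}\big)\,dv\,du\le C\epsilon U_l^2,\qquad1\le k<l\le R+1.\label{past}
\end{gather}
Call step $n$ \emph{good for $k$} if $S_n\cup S_{n+1}\subset I_k$ and $q_n\le C'\Phi(U)U_k^{-\gamma-1}$. We have $\sum_{S_n\subset I_k}q_n^2\le E(U_k)$, and all steps have size at most one. So, for a large constant $C'$, the good steps cover at least half of $I_k$. Let $I_{k,i}$ be the union of the good intervals $S_n$ with $i_n=i$, and let $m_{k,i}=|I_{k,i}|/|I_k|$. Then $\sum_im_{k,i}\ge1/2$ for $1\le k\le R$.

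If $n$ is good, then $q_{n+1}\ge cq_n$ by \eqref{qmin}. Also $i_{n+1}\ne i_n$, and $\hat r(u)\perp V_{i_n}$ for $u\in S_{n+1}$. Hence the integrand in \eqref{future} equals one on $S_{n+1}\times S_{n'}$ whenever $n<n'$ are good for $k$ and $i_n=i_{n'}$. The $k$th double integral is therefore at least $c\sum_i(|I_{k,i}|^2-|I_{k,i}|)$, which gives
\begin{equation}\label{squares}
\sum_{k,i}m_{k,i}^2\le C\epsilon+CR/U.
\end{equation}

Now fix $1\le k<l\le R$. Let $y$ and $y'$ be the means of $\hat r$ over $J_l$ and $J_{R+1}$. Consider the non-negative functions
\[
F(v)=2+\ip{y'+y}{d(v)}\quad\text{on }I_k,\qquad \widetilde F(v)=2+\ip{y'-y}{d(v)}\quad\text{on }I_l.
\]
By \eqref{future} and \eqref{past}, their means are at most $C\epsilon x^{3R}$. If $v\in I_{k,i}$ and $v'\in I_{l,i}$, then $d=d(v)$ and $d'=d(v')$ both lie in $V_i$. As in Tsirelson's inequality \cite{Ts}, the parallelogram law gives
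\[
F(v)+\widetilde F(v')=4+\ip y{d-d'}+\ip{y'}{d+d'}\ge4-\|d-d'\|-\|d+d'\|\ge4-2\sqrt2>1.
\]
So, for each $i$, either $F\ge1/2$ on all of $I_{k,i}$, or $\widetilde F\ge1/2$ on all of $I_{l,i}$. It follows that $\sum_i\min(m_{k,i},m_{l,i})\le C\epsilon\sqrt K$. For large $K$ we conclude that
\[
\sum_i\max_km_{k,i}\ge\sum_{k,i}m_{k,i}-\sum_{k<l}\sum_i\min(m_{k,i},m_{l,i})\ge\frac R2-CR^2\epsilon\sqrt K\ge\frac R4.
\]
By the Cauchy--Schwarz inequality, the left side of \eqref{squares} is at least $R^2/(16K)$. This is a contradiction if $c_1$ is small and $K$ is large.
\end{proof}

To finish the proof, let $K$ be large and iterate Lemma \ref{loss}, starting from $U=K^2$. The function $\Phi$ is non-increasing, $\Phi(1)\le2$, and $R$ is comparable to $\log K$. Hence $\Phi(u)\le Cu^{-c(\log K)/K}$ for all $u\ge1$, where $C$ is absolute because $(\log K)^2/K$ is bounded. By Lemma \ref{lyap},
\[
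\|r_n\|^2\le Cb_n^{-p},\qquad p=\gamma+c(\log K)/K.
\]
Eliminating $b_n$ with \eqref{DTbound} gives $\|r_n\|\le Cn^{-p/(2(2+p))}$, which is Theorem \ref{many}(a) for large $K$. The remaining values of $K$ follow by repeating a subspace and decreasing $c$.

\end{document}
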